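# The complexity of monotone variational inequalities with finitely many skew-symmetric moving constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations of a monotone Lipschitz operator a deterministic method needs to solve a quasi-variational inequality to accuracy $\varepsilon$. The feasible set is a bounded closed convex subset of a Hilbert space, cut by a fixed number $m$ of moving half-spaces. The constraints are known, Lipschitz and skew-symmetric, and they satisfy a uniform Slater condition. We assume no strong monotonicity, no contraction property and no smallness of the multipliers. Up to logarithmic factors, the optimal number of evaluations is $\varepsilon^{-\max\{m,\,3(m-1)/2\}}$. It drops to $\varepsilon^{-\max\{(m+1)/2,\,m-1\}}$ when the normals are gradients of convex functions. For weak (Minty) solutions, the exact orders in these two classes are $\varepsilon^{-m}$ and $\varepsilon^{-(m+1)/2}$ if $m\ge2$, and both are $\varepsilon^{-1}\log(1/\varepsilon)$ if $m=1$.

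**Keywords:** quasi-variational inequality; skew-symmetric bifunction; moving half-spaces; oracle complexity; multilevel method

**Mathematics Subject Classification:** 47J20, 65K15, 90C33, 90C60

## 1. Introduction

Let $K$ be a closed convex set in a real Hilbert space $H$ and let $B$ be a monotone operator. The variational inequality problem asks for $s\in K$ with
$$\langle Bs,t-s\rangle\ge0\quad\forall\,t\in K.\tag{1.1}$$
If $K$ is bounded and $B$ is Lipschitz, the extragradient method reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ evaluations of $B$ [18]. This order is optimal [21].

When $K=\{q\le0\}$ with $q$ convex, one can follow Fukushima [11] and replace $K$, at the current point $s$, by the half-space
$$\{t:q(s)+\langle q'(s),t-s\rangle\le0\}.\tag{1.2}$$
Ugboh et al. [23] use this half-space in a double inertial method for a common solution of (1.1), a fixed point problem and a split generalized equilibrium problem. The last problem involves a bifunction $\phi$ that is *skew-symmetric*:
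$$\phi(s,s)-\phi(s,t)-\phi(t,s)+\phi(t,t)\ge0.\tag{1.3}$$
Their proof takes the Lagrange multiplier of the constraint to be less than one (see the line after (3.30) in [23]). Example 4.1 shows that their iteration needs some such restriction.

These two ingredients of [23] are related, because the function defining (1.2) is itself skew-symmetric. More generally,
$$\phi_i(t,s)=g_i(s)+\langle G_is,t-s\rangle$$
satisfies (1.3) exactly when $G_i$ is monotone, whatever the function $g_i$ is. This leads to the quasi-variational inequality (QVI) of finding $s\in K(s)$ with
$$\langle Bs,t-s\rangle\ge0\quad\forall\,t\in K(s):=\{t\in C:\phi_i(t,s)\le0,\ i=1,\dots,m\}.\tag{1.4}$$
Level sets with moving levels, $q_i(t)\le c_i(s)$, are covered by linearization (Corollary 3.1).

If $g_i=q_i$ and $G_i=q_i'$, then under a Slater condition (1.4) is the problem (1.1) on a fixed set, and $O(1/\varepsilon)$ evaluations suffice; see Wu, Luo and Ouyang [24]. Jordan, Lin and Zampetakis [14] obtain this order, up to logarithms, for monotone games with shared linear constraints.

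Less is known for other moving sets. Nesterov and Scrimali [20] prove a linear rate when $B$ is strongly monotone and $K(s)$ moves sufficiently slowly. Antipin [3] studies coupled constraints with symmetry properties. Facchinei, Kanzow and Sagratella [10] prove global convergence for several finite-dimensional classes. On the negative side, monotone QVIs with an unrestricted number of linear constraints are PPAD-hard [5]. We therefore ask:

*Can skew-symmetry replace every smallness condition and give a rate independent of the dimension? If so, what is the best rate?*

We answer both questions for fixed $m$, bounded $C$, Lipschitz data and a uniform Slater condition (Assumption 3.1). Table 1 summarizes Theorems 3.1 and 3.2. The two notions of solution are given in Definition 2.1.

**Table 1.** Optimal number of evaluations of $B$ by deterministic methods that know the constraints. The symbol $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$.

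| | $G_i$ gradients of convex functions | $G_i$ monotone |
|---|---|---|
| Weak solutions, $m=1$ | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Weak solutions, $m\ge2$ | $\Theta(\varepsilon^{-(m+1)/2})$ | $\Theta(\varepsilon^{-m})$ |
| Strong solutions, $m\ge1$ | $\widetilde\Theta(\varepsilon^{-\max\{(m+1)/2,\,m-1\}})$ | $\widetilde\Theta(\varepsilon^{-\max\{m,\,3(m-1)/2\}})$ |

Thus one moving half-space costs only logarithmic factors more than a fixed set. For fixed sets, weak and strong solutions have the same exponent [9]. Here this remains true exactly when $m\le3$.

Our algorithms search over the multipliers. This idea goes back to Negishi [17], and related parametrizations appear in [1, 16]. The search itself is the divide-and-conquer procedure for Brouwer fixed points [7, 13]. The optimal exponents require two further arguments.

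- For the upper bound on strong solutions, we add regularizers that are strong only in directions orthogonal to nearby solutions already computed. The design draws on recursive regularization [2] and cascadic multigrid [6].
- For the lower bounds, we make each value of a hidden Brouwer function cost about $1/\varepsilon$ evaluations, even if a method works on many values at once. This builds on the shift operators and adaptive rotations of classical lower bounds [19].

Section 2 collects definitions and known facts. Section 3 contains the algorithms and both bounds. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm on $\mathbb R^m$, $r_+=\max\{r,0\}$ and $(x\otimes x)y=\langle x,y\rangle x$. For a positive self-adjoint operator $R$, put $\|x\|_R^2=\langle Rx,x\rangle$.

For $h$ a power of $1/2$, let $\Gamma(h)=h\mathbb Z^m\cap[0,1]^m$. The interpolation weights
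$$\beta^h_a(u)=\prod_i(1-|u_i-a_i|/h)_+,\qquad a\in\Gamma(h),$$
sum to one on $[0,1]^m$.

**Definition 2.1.** For $s\in C$ and $l\in\mathbb R^m_+$, put $B_l=B+\sum_il_iG_i$ and
$$\operatorname{gap}_w(s,l)=\sup_{t\in C}\langle B_lt,s-t\rangle,\qquad \operatorname{gap}_s(s,l)=\sup_{t\in C}\langle B_ls,s-t\rangle .$$
The pair $(s,l)$ is a *weak* (respectively *strong*) *$\varepsilon$-solution* if $\operatorname{gap}_w(s,l)\le\varepsilon$ (respectively $\operatorname{gap}_s(s,l)\le\varepsilon$) and
$$g_i(s)\le\varepsilon,\qquad l_ig_i(s)\ge-\varepsilon\qquad(i=1,\dots,m).$$

When $B_l$ is monotone, every strong $\varepsilon$-solution is a weak one.

**Lemma 2.1.** [18] *Let $M:C\to H$ be monotone and $L_M$-Lipschitz on a closed convex set $C$. Starting from $x_0\in C$, the extragradient method uses $2N$ evaluations to produce $y_1,\dots,y_N\in C$ with*
$$\frac1N\sum_k\langle My_k,y_k-t\rangle\le\frac{L_M\|x_0-t\|^2}{N}\quad\forall\,t\in C.$$

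Suppose that $M$ is also $\mu$-strongly monotone, and take $t$ to be the solution of the variational inequality. Then $N=\lceil4L_M/\mu\rceil$ halves the distance from the average to $t$. Restarting gives distance $\eta$ after $O((L_M/\mu)\log(2+\operatorname{diam}C/\eta))$ evaluations.

**Lemma 2.2.** [12] *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^d$ contains at most the fraction $1-1/e$ of its volume.*

**Lemma 2.3.** [15] *Give $[0,1]^m$ the standard triangulation with vertex set $\Gamma(h)$. Label the vertices by $1,\dots,m+1$, so that the label of $u$ is not $i$ if $u_i=0$ and is at most $i$ if $u_i=1$. Call an $m$-simplex complete if it carries every label. Then:*

1. *In each grid cube, the number of complete simplices has the parity of the number of boundary $(m-1)$-simplices labelled $1,\dots,m$.*
2. *In $[0,1]^m$ this number is odd.*

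*Proof.* For (1), count the facets labelled $1,\dots,m$ of all simplices in the cube; interior facets are counted twice. On the boundary of $[0,1]^m$, such facets occur only where $u_m=1$. That face satisfies the hypotheses in dimension $m-1$, so (2) follows by induction. □

A *discrete Brouwer function* is a map $f:\{1,\dots,n\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ with two properties. The point $a+f(a)$ always lies in the grid, and $f(a),f(b)$ are never opposite nonzero vectors when $|a-b|\le1$.

**Lemma 2.4.** [7], [8, Theorem 2.2] *For $m\ge2$ and large $n$, a deterministic algorithm that finds a zero of every discrete Brouwer function must read at least $c_mn^{m-1}$ values in the worst case, where $c_m>0$.*

For $m=1$, at least $\log_3n$ values are needed, since the $n$ functions $a\mapsto\operatorname{sign}(b-a)$ must be distinguished.

## 3. Main results

**Assumption 3.1.** Fix $m\ge1$ and $L\ge1$.

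**Condition A.**

1. $C\subset H$ is closed and convex, $0\in C$, and $\|s\|\le L$ on $C$.
2. $B,G_1,\dots,G_m:C\to H$ are monotone, $L$-Lipschitz and bounded in norm by $L$.
3. $g_1,\dots,g_m:C\to\mathbb R$ are $L$-Lipschitz.
4. For each $s\in C$ there is $t\in C$ with $\phi_i(t,s)\le-1/L$ for all $i$.

**Condition B.** $G_i=q_i'$, where $q_i$ is convex and differentiable and $q_i(0)=0$.

Condition A is always in force. We speak of the *gradient class* when Condition B is added, and of the *general class* otherwise.

A *method* knows $m$, $L$, $\varepsilon$, $C$ and the constraints. It learns $B$ only by evaluating it at adaptively chosen points of $C$, and its cost is the number of evaluations. All methods are deterministic. The symbol $\lesssim$ and the words "large" and "small" refer to constants depending only on $m$ and $L$.

**Remark 3.1.** Strong solutions can be described without multipliers. If $(s,l)$ is a strong $\varepsilon$-solution and $t\in K(s)$, then
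$$\langle Bs,s-t\rangle\le\varepsilon+\sum_il_i\langle G_is,t-s\rangle\le\varepsilon-\sum_il_ig_i(s)\le(m+1)\varepsilon.\tag{3.1}$$
Conversely, suppose that all $g_i(s)\le\varepsilon\le1$ and that $\langle Bs,s-t\rangle\le\varepsilon$ on $K(s)$. Lagrange duality gives $l\ge0$ with $\langle Bs,t-s\rangle+\sum_il_i\phi_i(t,s)\ge-\varepsilon$ on $C$. By A(4), $\sum_il_i\le3L^3$. Also $0\le\operatorname{gap}_s(s,l)\le\varepsilon+\sum_il_ig_i(s)$. Hence $(s,l)$ is a strong $(1+3L^3)\varepsilon$-solution.

### 3.1. Algorithms and upper bounds

Let $J$ be a large integer, $\nu=4^{-J}$ and $\Lambda=22L^5$. For $u\in[0,1]^m$ and $s\in C$, define
$$\begin{aligned}
&W=\nu^{-1/2},&&\lambda_i(u,s)=\Lambda u_i&&\text{in the general class},\\
&W=1,&&\lambda_i(u,s)=\big((\Lambda+2L^2)u_i-L^2+q_i(s)\big)_+&&\text{in the gradient class}.
\end{aligned}$$
Since $|q_i|\le L^2$ on $C$, in both classes $\lambda_i=0$ if $u_i=0$ and $\lambda_i\ge\Lambda$ if $u_i=1$. For $0\le j\le J$, put
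$$M_us=B_{\lambda(u,s)}s+\nu s,\qquad \delta_j=2^{-j}\sqrt\nu,\qquad h_j=\delta_j/W,\qquad \mu_j=\nu^2/\delta_j^2 .$$
Thus $\delta_J=\nu$, $\mu_0=\nu$ and $\mu_J=1$.

Both algorithms compute the data at a grid node only when they are first needed, and then store them.

**Algorithm 3.1** (strong solutions).

**Step 1.** Define points $x_{j,a}\in C$, for $a\in\Gamma(h_j)$, recursively in $j=0,\dots,J$. Put
$$\begin{aligned}
w_{j,a}(u)&=\big(\nu^{-4}e^{-|u-a|/(4Jh_j)}-\nu\big)_+,&
S_j(u)&=\sum_{i\le j}\sum_{a\in\Gamma(h_i)}w_{i,a}(u)\,x_{i,a}\otimes x_{i,a},\\
R_j(u)&=\big(\mu_j^{-1}I+S_j(u)\big)^{-1},&
M_{j,u}&=M_u+\sum_{i<j}R_i(u).
\end{aligned}$$
Let $p_{j,a}$ solve the variational inequality for $M_{j,a}$ on $C$. Compute $x_{j,a}$ with $\|x_{j,a}-p_{j,a}\|\le\nu^3$ by Lemma 3.3.

**Step 2.** Put $X_j(u)=\sum_a\beta_a^{h_j}(u)x_{j,a}$, $X=X_J$ and $l(u)=\lambda(u,X(u))$.

**Step 3.** Call $i$ *slack* at $u\in\Gamma(\nu^3)$ if $u_i=1$, or if $u_i>0$ and $g_i(X(u))\le0$. Label $u$ by its least slack index, or by $m+1$ if it has none.

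Start from $[0,1]^m$. Divide the current cube into $2^m$ equal cubes and label their boundaries. By Lemma 2.3, we can keep one that contains an odd number of complete simplices. Repeat until one cell remains. Return $(X(u),l(u))$, where $u$ is the vertex labelled $m+1$ of a complete simplex in that cell.

**Algorithm 3.2** (weak solutions).

**Step 1.** For $a\in\Gamma(h_0)$, apply Lemma 2.1 to $M_a$ with $x_0=0$ and $N=1/\nu$. Call the resulting points $y_{a,k}$.

**Step 2.** Put
$$X(u)=\nu\sum_{a,k}\beta_a^{h_0}(u)\,y_{a,k},\qquad l(u)=\nu\sum_{a,k}\beta_a^{h_0}(u)\,\lambda(a,y_{a,k}).$$

**Step 3.** Apply Step 3 of Algorithm 3.1.

**Lemma 3.1.** *The operators $M_u$ and $M_{j,u}$ have bounds and Lipschitz constants $\lesssim1$ on $C$. There is $D$, with $1\le D\lesssim1$, such that*
$$\langle M_us-M_vt,s-t\rangle\ge\frac\nu2\|s-t\|^2-DW^2|u-v|^2.\tag{3.2}$$

*Proof.* The first assertion follows from Condition A and $\sum_{i<J}\|R_i(u)\|\le\sum_{i<J}\mu_i\le1$.

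In the general class, the left side of (3.2) is at least $\nu\|s-t\|^2-m\Lambda L|u-v|\,\|s-t\|$. Young's inequality gives (3.2).

In the gradient class, put $\Delta_i=\lambda_i(u,s)-\lambda_i(v,t)$. By convexity,
$$\langle\lambda_i(u,s)q_i'(s)-\lambda_i(v,t)q_i'(t),s-t\rangle\ge\Delta_i\,(q_i(s)-q_i(t)).$$
Since $r\mapsto r_+$ is firmly nonexpansive,
$$\Delta_i\,(q_i(s)-q_i(t))\ge\Delta_i^2-(\Lambda+2L^2)\Delta_i(u_i-v_i)\ge-\tfrac14(\Lambda+2L^2)^2|u-v|^2.\tag{3.3}$$
Summing over $i$ proves (3.2). □

**Lemma 3.2.** *In either algorithm, suppose that $\operatorname{gap}_w(X(u),l(u))\le1$ for all $u$. Then the output $(s,l)$ satisfies*
$$g_i(s)\le\nu,\qquad l_ig_i(s)\ge0,\qquad\sum_il_i\le20L^5.$$
*Moreover, let $\Sigma$ be the set of points labelled in Step 3, and let $\kappa\ge1$. The number of nodes of $\Gamma(h_j)$ within distance $\kappa h_j$ of $\Sigma$ is $\lesssim\kappa^mh_j^{1-m}$ if $m\ge2$, and $\lesssim\kappa J$ if $m=1$.*

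*Proof.* No index is slack at the final vertex $u$, and $l_i(u)=0$ if $u_i=0$. Hence $l_i>0$ implies $g_i(s)>0$.

Take $t$ from A(4), and put $\theta=1/(8L^4)$ and $t_\theta=s+\theta(t-s)$. Whenever $l_i>0$,
$$\langle G_it_\theta,s-t\rangle\ge g_i(s)+\frac1L-4L^3\theta\ge\frac1{2L}.$$
Therefore
$$1\ge\langle B_lt_\theta,s-t_\theta\rangle\ge\theta\Big(\frac1{2L}\sum_il_i-2L^2\Big),$$
which gives $\sum_il_i\le20L^5$.

The maps $X$ and $l$ have Lipschitz constants $\lesssim1/h_J\le\nu^{-3/2}$. So $g_i\circ X$ and $l_i$ vary by at most $\nu$ on a cell of side $\nu^3$. Let $v$ be the vertex labelled $i$ in the final simplex. Then $l_i(v)<\Lambda$, so $v_i<1$. Since $i$ is slack at $v$, we get $g_i(X(v))\le0$, and hence $g_i(s)\le\nu$.

For the count, a stage with cubes of side $2^{-r}\ge h_j$ contributes $\lesssim\kappa^m(2^{-r}/h_j)^{m-1}$ nodes. All later stages lie in one cube of side $h_j$. Summing over $r$ finishes the proof. □

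Put $\kappa=28J^2$. The weights satisfy
$$w_{j,a}(u)\ge\nu^{-3}\ \text{ if }|u-a|\le h_j,\qquad w_{j,a}(u)=0\ \text{ if }|u-a|\ge\kappa h_j.\tag{3.4}$$
In particular, every $S_j(u)$ has at most $d$ nonzero terms, for some $d\lesssim J^{2m+1}$.

**Lemma 3.3.** *Given the coarser nodes, $x_{j,a}$ can be computed with $\lesssim J^{2m+3}/\mu_j$ evaluations.*

*Proof.* For $j=0$, use the restarted extragradient method. Let $j\ge1$, and write $M=M_{j,a}$ and $p=p_{j,a}$. Let $\Pi$ be the orthogonal projection onto the range $V$ of $S_{j-1}(a)$, and put $\mu=\mu_{j-1}$. Then $\dim V\le d$ and $R_{j-1}(a)\succeq\mu(I-\Pi)$.

For $z\in V$, the operator $x\mapsto Mx+\mu(\Pi x-z)$ is therefore $(\mu+\nu/2)$-strongly monotone. Let $x(z)$ solve its variational inequality on $C$. With $\gamma=\nu/3$ and $z^*=\Pi p$, we have
$$\|x(z)-x(z')\|\le(1-\gamma)\|z-z'\|,\qquad x(z^*)=p.$$

We locate $z^*$ by cutting planes, in the spirit of [22]. Put $\tau=\gamma\nu^3/4$ and $\eta=\gamma\tau/8$. Start with the ball of radius $L+1$ in $V$. At the centroid $z$ of the current body, compute $\tilde x\in C$ with $\|\tilde x-x(z)\|\le\eta$. This costs $\lesssim J/\mu$ evaluations. For $r=z-\Pi\tilde x$ and $\varrho=\|z-z^*\|$,
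$$\langle r,z-z^*\rangle\ge\varrho(\gamma\varrho-\eta),\qquad\|r\|\le2\varrho+\eta.$$

If $\|r\|\le\tau$, then $\varrho\le\nu^3/2$, so $\|\tilde x-p\|\le\nu^3$ and we stop. Otherwise $\varrho>\tau/4$, whence $\langle r,z-z^*\rangle\ge\gamma\varrho^2/2$ and $\|r\|\le3\varrho$. The cut $\langle r,\cdot-z\rangle\le0$ then retains the ball of radius $\gamma\tau/24$ about $z^*$. By Lemma 2.2, there are $\lesssim dJ$ cuts. □

**Lemma 3.4.** *In Algorithm 3.1, $\operatorname{gap}_s(X(u),l(u))\lesssim J\nu$ for every $u\in[0,1]^m$.*

*Proof.* We first show that the regularizers vary slowly. Let $i<j$, $|u-v|\le h_j$ and $\theta=\delta_j/(J\delta_i)$. For $r\le i$, the function $\log(w_{r,a}+\nu)$ is $1/(4Jh_r)$-Lipschitz. Hence
$$|w_{r,a}(u)-w_{r,a}(v)|\le\tfrac\theta3\,(w_{r,a}(u)+\nu).$$
At most $2d$ weights are nonzero at $u$ or $v$, and $2d\nu L^2\le1$ for large $J$. Thus
$$\pm(S_i(u)-S_i(v))\preceq\tfrac\theta3(S_i(u)+I)\preceq\tfrac\theta3R_i(u)^{-1}.$$
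Taking inverses gives
$$\pm\big(R_i(u)-R_i(v)\big)\preceq\theta R_i(u).\tag{3.5}$$

We now prove, by induction on $j$, that
$$\|p_{j,a}\|^2_{R_i(a)}\le5D\delta_i^2\qquad(i<j,\ a\in\Gamma(h_j)),\tag{3.6}$$
$$\langle M_{j,u}t,X_j(u)-t\rangle\le2D\delta_j^2\qquad(t\in C,\ u\in[0,1]^m).\tag{3.7}$$
Assume (3.7) at all levels below $j$, and write $p=p_{j,a}$.

*Proof of (3.6).* If $R^{-1}\succeq w\,x\otimes x$, then $\|x\|_R^2\le1/w$. So (3.4) and convexity give $\|X_i(a)\|^2_{R_r(a)}\le\nu^3$ for $r\ge i$. Apply (3.7) at level $i$ with $t=p$:
$$\begin{aligned}
0\ge\langle M_{j,a}p,p-X_i(a)\rangle
&\ge-2D\delta_i^2+\sum_{r=i}^{j-1}\langle R_r(a)p,p-X_i(a)\rangle\\
&\ge-2D\delta_i^2+\frac12\sum_{r=i}^{j-1}\big(\|p\|^2_{R_r(a)}-\nu^3\big).
\end{aligned}$$
Since $J\nu^3\le\delta_i^2$, this proves (3.6).

*Proof of (3.7).* Let $|u-a|\le h_j$ and $i<j$. By (3.5) and (3.6),
$$\|p\|^2_{R_i(u)}\le10D\delta_i^2.\tag{3.8}$$
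Using (3.5) again, we obtain
$$\begin{aligned}
\langle R_i(u)t-R_i(a)p,p-t\rangle
&\le-\|p-t\|_{R_i(u)}^2+\theta\|p\|_{R_i(u)}\|p-t\|_{R_i(u)}\\
&\le\frac{\theta^2}4\|p\|^2_{R_i(u)}\le\frac{5D\delta_j^2}{2J^2}.
\end{aligned}$$
Sum over $i<j$, and use (3.2) and $\langle M_{j,a}p,p-t\rangle\le0$. For $J\ge5$, this gives
$$\langle M_{j,u}t,p-t\rangle\le\tfrac32D\delta_j^2.$$
Replacing $p$ by $x_{j,a}$ adds $O(\nu^3)\le D\delta_j^2/2$. Averaging with the weights $\beta_a^{h_j}(u)$ proves (3.7).

Finally, let $s=X_J(u)$ and $t\in C$. Test (3.7), with $j=J$, at the point $s+\nu(t-s)$. By Lipschitz continuity, $\langle M_{J,u}s,s-t\rangle\lesssim\nu$. By (3.8) and convexity, $\|s\|_{R_i(u)}\lesssim\delta_i$ for $i<J$. Hence
$$\|R_i(u)s\|\le\sqrt{\mu_i}\,\|s\|_{R_i(u)}\lesssim\nu.$$
Since $B_{l(u)}s=M_{J,u}s-\nu s-\sum_{i<J}R_i(u)s$, the lemma follows. □

Put $e_m=0$ in the gradient class and $e_m=(m-1)/2$ in the general class. Define
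$$N_w(\varepsilon)=\begin{cases}\varepsilon^{-1}\log(1/\varepsilon),&m=1,\\ \varepsilon^{-e_m-(m+1)/2},&m\ge2,\end{cases}\qquad N_s(\varepsilon)=\varepsilon^{-e_m-\max\{(m+1)/2,\,m-1\}}.$$

**Theorem 3.1.** *Consider either class of Assumption 3.1, and let $\varepsilon$ be small. For suitable choices of $J$:*

1. *Algorithm 3.2 returns a weak $\varepsilon$-solution after $\lesssim N_w(\varepsilon)$ evaluations of $B$.*
2. *Algorithm 3.1 returns a strong $\varepsilon$-solution after $\lesssim N_s(\varepsilon)\log^{c}(1/\varepsilon)$ evaluations of $B$, where $c$ depends only on $m$.*

*Proof.* (1) Fix $u$, and let $\mathbb E$ denote the average over $(a,k)$ used in Step 2. Write $y=y_{a,k}$ and $\lambda=\lambda(a,y)$. Then $s=X(u)=\mathbb Ey$ and $l=l(u)=\mathbb E\lambda$. Lemma 2.1 gives
$$\mathbb E\langle B_\lambda y,y-t\rangle\lesssim\nu\quad\forall\,t\in C.$$

In the general class, $|\lambda-l|\le\Lambda h_0=\Lambda\nu$. Hence
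$$\langle B_lt,s-t\rangle\le\mathbb E\langle B_ly,y-t\rangle\lesssim\nu.$$

In the gradient class, monotonicity and convexity give
$$\begin{aligned}
\langle B_lt,s-t\rangle&\le\mathbb E\langle By,y-t\rangle+\sum_il_i\big(\mathbb Eq_i(y)-q_i(t)\big)\\
&\le\mathbb E\langle B_\lambda y,y-t\rangle-\sum_i\operatorname{Cov}(\lambda_i,q_i(y)).
\end{aligned}$$
Applying (3.3) to two independent samples shows that $-\operatorname{Cov}(\lambda_i,q_i(y))\lesssim h_0^2=\nu$.

So $\operatorname{gap}_w(X(u),l(u))\lesssim\nu$ in both classes. Choose $\nu$ comparable to a sufficiently small multiple of $\varepsilon$. By Lemma 3.2, the output is a weak $\varepsilon$-solution. Each node costs $2/\nu$ evaluations. The number of nodes used is $\lesssim(W/\sqrt\nu)^{m-1}$ if $m\ge2$, and $\lesssim J$ if $m=1$.

(2) Choose $J$ so that $J\nu$ is comparable to a sufficiently small multiple of $\varepsilon$. By Lemmas 3.2 and 3.4, the output is a strong $\varepsilon$-solution.

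By (3.4), a node $a$ of level $j$ calls only on nodes of levels $i<j$ within distance $\kappa h_i$ of $a$. The meshes are geometric, so every node of level $i$ that is ever needed lies within $2\kappa h_i$ of $\Sigma$. By Lemmas 3.2 and 3.3, the total cost is
$$\lesssim J^{4m+4}\sum_{j=0}^J\Big(\frac W{\delta_j}\Big)^{m-1}\frac{\delta_j^2}{\nu^2}\lesssim J^{4m+5}\,W^{m-1}\max\{\nu^{-(m+1)/2},\nu^{-(m-1)}\}.$$
The last step holds because the largest term has $j=0$ or $j=J$. □

**Remark 3.2.** The same bounds hold for the numbers of projections onto $C$ and of evaluations of $G_i$ and $q_i$. The functions $g_i$ are evaluated $\lesssim\nu^{-3m}$ times.

### 3.2. Lower bounds

Let $A$ be a large constant depending only on $m$. Choose $\nu=4^{-J}$ with $A\varepsilon\le\nu<4A\varepsilon$, and keep the definition of $W$. We construct two families of instances. In *Family I* put $\delta=\sqrt\nu$, and in *Family II* put $\delta=\nu$. Let $n=W/\delta$, and let $f$ be a discrete Brouwer function on $\mathcal G=\{1,\dots,n\}^m$.

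**The constraints.** Regard $E=\mathbb C^{6/\nu+1}$ as a real Hilbert space, and write $\iota=\sqrt{-1}$. Let $Y$ be a separable infinite-dimensional real Hilbert space. Points have the form
$$s=(x,z,\xi,y)\in\mathbb R^m\times\mathbb R^m\times E^m\times Y.$$
The block $\xi$ is omitted in the gradient class, and the block $y$ is omitted in Family II. The set $C$ is given by
$$x\in[-1,7]^m,\qquad z\in[-1,4]^m,\qquad\|\xi_i\|\le4,\qquad\|y\|\le2.$$

Put $g_i(s)=z_i-x_i$. Let $G_is$ equal $-1$ in the coordinate $x_i$, $\iota\xi_i$ in the block $\xi_i$, and zero elsewhere. These operators are monotone. Condition A(4) holds, as one sees by replacing $x$ with $(7,\dots,7)$. In the gradient class, $q_i(s)=-x_i$ and the constraints are simply $x_i(t)\ge z_i(s)$.

**Reading the multiplier.** In the gradient class, put $r_i(s)=x_i$ and $\chi(s)=1$. In the general class, consider the curve
$$\gamma(l)=\Big(\frac1{1+\iota(l/\nu-j)}\Big)_{j=0}^{6/\nu},\qquad l\in[0,6].$$
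It satisfies $\|\gamma(l)\|^2\le1+\pi<9$. Define
$$r_i(s)=\nu\,\frac{\sum_jj\,(|\xi_{ij}|-\frac12)_+}{\sum_j(|\xi_{ij}|-\frac12)_+},\qquad
\chi(s)=\min\Big\{1,\big(2-40\max_i\operatorname{dist}(\xi_i,\gamma([0,6]))\big)_+\Big\}.$$
On the ball $\|\xi_i-\gamma(l)\|<1/10$, the denominator exceeds $1/4$, and only indices with $|j-l/\nu|<3$ contribute. On this ball, therefore, $|r_i-l|\le3\nu$ and $r_i$ is $O(\nu)$-Lipschitz.

In both classes, let $\pi_i$ be the projection of $1+2(n-1)(r_i-5/4)$ onto $[1,n]$. For $a\in\mathcal G$, put
$$\psi_a(s)=\chi(s)\prod_i(1-|\pi_i-a_i|)_+,$$
with $\psi_a=0$ where $\chi=0$. Then $\sum_a\psi_a=\chi$, and the indices with $\psi_a>0$ lie in one grid cell.

As a map into $\ell^1(\mathcal G)$, $\psi$ is $O_m(n)$-Lipschitz in $x$ in the gradient class. In the general class it is locally, and hence globally, $O_m(1+n\nu)$-Lipschitz in $\xi$. Since $n=W/\delta$ and $\delta\le\sqrt\nu$, there is $\alpha=\alpha(m)\in(0,1]$ such that
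$$\alpha^2\delta^2\|\Delta\psi\|_1^2\le\tfrac18\big(\|\Delta x\|^2+\nu\|\Delta\xi\|^2\big).\tag{3.9}$$
Here and below, $\Delta$ denotes the difference between the values at two points of $C$.

**The operator.** Choose orthonormal vectors $e_{a,k}\in Y$, for $a\in\mathcal G$ and $k\ge0$, whose orthogonal complement $Y_0$ is infinite-dimensional. Let $U$ be the isometry with $Ue_{a,k}=e_{a,k+1}$ and $U=I$ on $Y_0$. Its range is orthogonal to $V_0=\operatorname{span}\{e_{a,0}\}$. Put
$$\rho=1-\nu,\qquad b_a=\sqrt{1-\rho^2}\sum_{k\ge0}\rho^ke_{a,k},\qquad\sigma=\alpha2^{-m-1}.$$
The vectors $b_a$ are orthonormal, and
$$U^*b_a=\rho b_a,\qquad(I-\rho U)b_a=\sqrt{1-\rho^2}\,e_{a,0}.\tag{3.10}$$
Let $P$ be the projection onto $[1,2]^m$. Define
$$\omega(s)=\begin{cases}\frac{\sigma\sqrt\nu}6\sum_a(\langle y,b_a\rangle-\sigma)_+f(a)&\text{in Family I},\\[2pt] \alpha\nu\sum_a\psi_a(s)f(a)&\text{in Family II},\end{cases}$$
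$$Bs=\Big(x,\ \ z-Px-\omega(s),\ \ \big(\nu(1-\iota j)\xi_{ij}-\nu\big)_{i,j},\ \ (I-\rho U)\big(y-\alpha\textstyle\sum_a\psi_a(s)b_a\big)\Big).$$

**Lemma 3.5.** *These instances belong to the relevant class for all $L\ge L_0(m)$. Moreover, $\|\omega\|\le\sqrt\nu$ on $C$, and*
$$\langle\Delta B,\Delta s\rangle\ge\tfrac14Q(\Delta s),\qquad Q(s):=\|x\|^2+\|z\|^2+\nu\|\xi\|^2+\nu\|y\|^2.\tag{3.11}$$

*Proof.* The first three blocks contribute at least
$$\tfrac12\|\Delta x\|^2+\tfrac14\|\Delta z\|^2-\|\Delta\omega\|^2+\nu\|\Delta\xi\|^2.$$
In Family II, $\|\Delta\omega\|^2$ is at most the left side of (3.9), and (3.11) follows.

In Family I, at most $4/\sigma^2$ terms of $\omega$ are nonzero at any point of $C$. The Cauchy–Schwarz and Bessel inequalities then give $\|\Delta\omega\|\le\frac12\sqrt\nu\|\Delta y\|$. Since $U$ is an isometry,
$$\langle(I-\rho U)v,v\rangle=\nu\|v\|^2+\tfrac\rho2\|v-Uv\|^2\ge\nu\|v\|^2+\tfrac14\|P_{V_0}v\|^2.$$
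By (3.10) and Young's inequality, the last block therefore contributes at least $\nu\|\Delta y\|^2-2\alpha^2\nu\|\Delta\psi\|_1^2$. Now (3.9) gives (3.11).

The same estimates bound $B$ and its Lipschitz constant in terms of $m$. The bound on $\omega$ is immediate in Family II. In Family I it follows because $\omega=0$ at $y=0$. □

**Lemma 3.6.** *A weak $\varepsilon$-solution in Family I, or a strong $\varepsilon$-solution in Family II, determines a zero of $f$. The rule that extracts this zero uses neither $f$ nor the vectors $e_{a,k}$.*

*Proof.* Let $(s,l)$ be such a solution. If $l_i\ge1$, then $g_i(s)\ge-\varepsilon$, so $x_i\le4+\varepsilon$. Test the weak gap at the point obtained by adding one to $x_i$. This gives $l_i\le x_i+1+\varepsilon$. Hence $l\in[0,6]^m$.

The operator $B_l$ vanishes at the point $s^*$ defined successively by
$$x^*=l,\qquad\xi_i^*=\gamma(l_i),\qquad y^*=\alpha\sum_a\psi_a(s^*)b_a,\qquad z^*=Pl+\omega(s^*).$$
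The closed unit ball about $s^*$ lies in $C$. Test the weak gap at $(s+s^*)/2$ and use (3.11) to get
$$Q(s-s^*)\le16\varepsilon.\tag{3.12}$$
In particular, $|g_i(s)-g_i(s^*)|\le8\sqrt\varepsilon$. If $l_i<1/2$, then $g_i(s^*)\ge1/2-\sqrt\nu$, which contradicts $g_i(s)\le\varepsilon$. So $l_i\ge1/2$, and $|g_i(s)|\le2\varepsilon$.

Put $\bar s=s^*$ in Family I and $\bar s=s$ in Family II. We claim that
$$|P\bar x-\bar x+\omega(\bar s)|\le10\,\delta/\sqrt A.\tag{3.13}$$
In Family I, the left side equals $\max_i|g_i(s^*)|\le10\sqrt\varepsilon$. In Family II, test the strong gap on the unit ball about $s^*$. Since $\langle B_ls,s-s^*\rangle\ge0$, this gives $\|B_ls\|\le\varepsilon$. The second block then bounds the left side of (3.13) by $3\varepsilon$. This proves the claim.

By (3.12), for large $A$ and small $\varepsilon$, we have $\chi(\bar s)=1$ and $|r_i(\bar s)-\bar x_i|\le1/4$. Let $a^*$ maximize $\psi_a(\bar s)$, so that $\psi_{a^*}(\bar s)\ge2^{-m}$. This index is computed from $(s,l)$ alone. In both families,
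$$\omega(\bar s)=\sum_ac_af(a),\qquad c_a\ge0,\qquad c_{a^*}\ge\sigma^2\delta/6,$$
and $c_a=0$ unless $\psi_a(\bar s)>0$.

If $\bar x_i<1$, then $\pi_i=1$. Every contributing index then has $a_i=1$, so $\omega_i(\bar s)\ge0$. Likewise, $\bar x_i>2$ implies $\omega_i(\bar s)\le0$. Thus $(P\bar x-\bar x)_i$ and $\omega_i(\bar s)$ never have opposite signs, and (3.13) gives
$$\|\omega(\bar s)\|_1\le10m\delta/\sqrt A.$$

The contributing indices lie in one cell, so their values $f(a)$ cannot cancel. If $f(a^*)\ne0$, then $\|\omega(\bar s)\|_1\ge\sigma^2\delta/6$. This is impossible once $\sqrt A>60m/\sigma^2$. □

**Lemma 3.7.** *Suppose that a method finds a weak $\varepsilon$-solution of every instance of Family I with at most $N$ evaluations. Then a zero of every discrete Brouwer function on $\mathcal G$ can be found by reading at most $8\nu N/\sigma^2$ of its values.*

*Proof.* Fix the vectors $e_{a,k}$. Conjugating the block $y$ by an orthogonal operator $\Phi$ gives another instance of Family I with the same constraints. We simulate the method and construct $\Phi$ as it runs.

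At each stage, $\Phi$ is a linear isometry from a finite-dimensional subspace of $Y$ onto $V\oplus Z$, where
$$Z\subset Y_0,\qquad V=V_0\oplus U\mathcal D\subset Y_0^\perp,\qquad\mathcal D\subset V.$$
Initially $\mathcal D=Z=\{0\}$.

Suppose that the method submits a point with last block $y$. First extend $\Phi$ to $y$, by mapping the component of $y$ orthogonal to the current domain into $Y_0\ominus Z$, and enlarge $Z$ accordingly. Let $v$ be the component of $\Phi y$ in $V$. Add $v$ to $\mathcal D$, update $V$, and extend $\Phi^{-1}$ isometrically to the new $V$.

Now evaluate $B$ with $\Phi y$ in place of $y$. By (3.10), the last block of the answer lies in $V\oplus Z$. Return the answer with $\Phi^{-1}$ applied to that block. This requires $f(a)$ only when $\langle v,b_a\rangle>\sigma$.

At the end, $\Phi$ extends to an orthogonal operator on $Y$. The answers therefore come from one admissible instance, and Lemma 3.6 yields a zero of $f$.

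It remains to count the values read. We claim that at every stage
$$\sum_a\langle w,b_a\rangle^2\le(1-\rho^2)\|w\|^2\qquad\forall\,w\in V\ominus\mathcal D.\tag{3.14}$$
This holds initially, when $V=V_0$. Suppose that $\mathcal D$ grows by a unit vector $e\in V\ominus\mathcal D$. Then $Ue$ is orthogonal to $V_0\oplus U\mathcal D=V$. So every vector in the new space $V\ominus\mathcal D$ has the form $w=w'+cUe$, where $w'$ lies in the old one and $w'\perp e$. By (3.10),
$$\langle w,b_a\rangle=\langle w'+c\rho e,b_a\rangle,\qquad\|w'+c\rho e\|\le\|w\|.$$
Hence (3.14) is preserved.

By (3.14), each evaluation increases $\sum_a\|P_{\mathcal D}b_a\|^2$ by at most $1-\rho^2\le2\nu$. If $f(a)$ is read, then $\langle v,b_a\rangle>\sigma$ for some $v\in\mathcal D$ with $\|v\|\le2$. So $\|P_{\mathcal D}b_a\|>\sigma/2$. There are at most $8\nu N/\sigma^2$ such indices. □

**Theorem 3.2.** *Fix $m\ge1$ and $L\ge L_0(m)$, and let $\varepsilon$ be small. In either class of Assumption 3.1, with no restriction on the dimension of $H$, every deterministic method needs in the worst case*

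1. *$\gtrsim N_w(\varepsilon)$ evaluations of $B$ to find a weak $\varepsilon$-solution;*
2. *$\gtrsim N_s(\varepsilon)$ evaluations of $B$ to find a strong $\varepsilon$-solution.*

*Proof.* Apply Lemmas 3.7 and 2.4 with $n=W/\sqrt\nu$. They give $N\gtrsim\nu^{-1}(W/\sqrt\nu)^{m-1}$ for $m\ge2$. For $m=1$, the remark after Lemma 2.4 gives $N\gtrsim\nu^{-1}\log(1/\nu)$. This proves (1), and the same bound holds for strong solutions.

In Family II, one evaluation of $B$ reads at most $2^m$ values of $f$. For $m\ge2$, Lemmas 3.6 and 2.4 therefore give $N\gtrsim(W/\nu)^{m-1}$ for strong solutions. The larger of the two bounds gives (2). □

The upper bounds extend to the generalized equilibrium problem of [23] with moving constraints, provided that the data are differentiable.

**Corollary 3.1.** *Let $F,\varphi_0,\dots,\varphi_m:H\times H\to\mathbb R$. Suppose that $F(s,s)=0$, that $F(s,t)+F(t,s)\le0$, and that each $\varphi_i$ is skew-symmetric. Suppose also that $F(s,\cdot)$ and $\varphi_i(\cdot,s)$ are convex and differentiable. Put*
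$$Bs=\nabla_2F(s,s)+\nabla_1\varphi_0(s,s),\qquad G_is=\nabla_1\varphi_i(s,s),\qquad g_i(s)=\varphi_i(s,s).$$
*Assume A(1), the bounds in A(2) and A(3), and A(4) with $\varphi_i$ in place of $\phi_i$. Then, within the bound of Theorem 3.1(2), one finds $s\in C$ such that $\varphi_i(s,s)\le\varepsilon$ for $1\le i\le m$ and*
$$F(s,t)+\varphi_0(t,s)-\varphi_0(s,s)\ge-\varepsilon$$
*for all $t\in C$ with $\varphi_1(t,s),\dots,\varphi_m(t,s)\le0$. The bound for the gradient class applies if $\varphi_i(t,s)=q_i(t)-c_i(s)$ for $1\le i\le m$.*

*Proof.* By convexity, the displayed expression is at least $\langle Bs,t-s\rangle$, and $\varphi_i(t,s)\ge\phi_i(t,s)$. Adding each inequality to its version with $s$ and $t$ exchanged shows that $B$ and $G_i$ are monotone. So Condition A holds. Apply Theorem 3.1(2) with accuracy $\varepsilon/(m+1)$, and then (3.1). □

**Corollary 3.2.** *Assume Condition A, and let each $g_i$ be sequentially weakly continuous. Let $(s_k,l_k)$ be outputs of either algorithm for accuracies $\varepsilon_k\to0$. If a subsequence of $(s_k)$ converges weakly, then its limit solves (1.4). If $B$ is strongly monotone, that subsequence converges in norm.*

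*Proof.* The multipliers are bounded by Lemma 3.2, so it suffices to treat subsequences with $s_k\rightharpoonup s$ and $l_k\to l$. In the limit, $\operatorname{gap}_w(s,l)\le0$, $g_i(s)\le0$ and $l_ig_i(s)\ge0$. Minty's lemma gives $\operatorname{gap}_s(s,l)\le0$, and (3.1) shows that $s$ solves (1.4).

If $B$ is $\mu$-strongly monotone, test the weak gap at $(s_k+s)/2$. This gives
$$\tfrac\mu4\|s_k-s\|^2\le\varepsilon_k-\tfrac12\langle B_{l_k}s,s_k-s\rangle\to0.\qquad\square$$

## 4. Examples

**Example 4.1** (a large multiplier makes the iteration of [23] oscillate). We use the notation of Algorithm 3.1 in [23], with iteration index $k$. Let $H_1=H_2=Q=\mathbb R^2$, $A=S_i=I$ and $q(s)=(\|s\|^2-1)/2$. Let the four bifunctions and the contraction $f$ be zero, and let $B\equiv(-8\sqrt3,0)$. The unique common solution is $(1,0)$, with multiplier $8\sqrt3$.

Take zero inertial parameters, $\tau=\mu=\lambda_1=1/2$ and $\alpha_k\le1/2$. The split correction vanishes, $\lambda_k\equiv1/2$, and
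$$y_k=P_Ks_k,\qquad s_{k+1}=(1-\alpha_k)v_k.$$
If $y_k=(\sqrt3/2,\pm1/2)$, projection onto the tangent half-plane gives $v_k=(\sqrt3,\mp1)$. Hence $y_{k+1}=(\sqrt3/2,\mp1/2)$. Starting from $s_1=(\sqrt3/2,1/2)$, the sequence has the two cluster points $(\sqrt3,\pm1)$. So Theorem 3.1 of [23] needs an additional hypothesis.

**Example 4.2** (skew-symmetry cannot be dropped, even for $m=1$). The closed unit ball $\mathbb B$ of $\ell^2$ has a Lipschitz self-map $T$ with $\inf_y\|y-Ty\|>0$ [4]. On $C=[-4,2]\times\mathbb B$, put
$$B(x,y)=(1,0),\qquad G_1(x,y)=(-1,\,y-Ty),\qquad g_1(x,y)=1-x.$$
For a suitable $L$, every requirement of Condition A holds except the monotonicity of $G_1$.

For $s=(x,y)$, the point $(1-\|y-Ty\|^2,\,Ty)$ belongs to $K(s)$. By (3.1) and $x\ge1-\varepsilon$, a strong $\varepsilon$-solution would satisfy $\|y-Ty\|^2\le3\varepsilon$. For small $\varepsilon$, no such solution exists.

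## 5. Conclusions

Under Assumption 3.1, a monotone variational inequality with a fixed number of skew-symmetric moving constraints can be solved at a rate independent of the dimension, with no smallness condition. We determined the optimal number of operator evaluations for deterministic methods, up to constants for weak solutions and up to logarithms for strong solutions.

Our algorithms use the bound $L$, and we have not optimized the dependence on $m$ and $L$ or the arithmetic cost. The exact logarithmic factors for strong solutions and the complexity of randomized methods are not settled here.
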